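# Consistent Model Selection for Bounded-Width Directed Networks with Arbitrarily Many Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Heckerman, and Meek proposed scoring a Bayesian network with hidden variables by a version of BIC in which the dimension is the rank of a Jacobian matrix. Adding hidden variables need not raise this rank, so infinitely many networks receive the same penalty. We prove that the score is nevertheless consistent over all discrete networks of bounded width, that is, networks whose hidden variables have a junction tree with tables of bounded size. No bound on the number of hidden variables and no prior over structures is needed. For almost every parameter value of a generating network in this class, the score almost surely recovers exactly its polynomial equality constraints. The reason is a gap theorem: if a network of bounded width comes sufficiently close to a given distribution, then all of its equality constraints hold there exactly. We derive this from a new approximation theorem for read-once formulas. For unrestricted width, we prove consistency in probability, for almost every parameter value, when any positive proper prior over structures is added to the score.

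## 1 Introduction

A common way to learn a Bayesian network is to assign a score to each structure and search for the best one. For structures with hidden variables, Geiger, Heckerman, and Meek (1996) proposed the score

$$\mathrm{BIC}(S)=\max_{\boldsymbol\theta}\log p(D\mid\boldsymbol\theta,S)-\frac{d(S)}{2}\log N, \tag{1}$$

where $D$ is a sample of size $N$ and $d(S)$ is the generic rank of the Jacobian of the map from parameters to observable distributions. Later work showed that these models have singularities (Geiger et al., 2001), at which Eq. 1 can misstate the marginal likelihood (Rusakov and Geiger, 2005; Watanabe, 2009). Even so, on a finite list of structures the score asymptotically selects a correct model of least dimension, by the usual argument (cf. Haughton, 1988).

Geiger et al. (1996) also pointed out that hidden variables make the space of structures infinite. This threatens any score that charges only for dimension, because low-dimensional models might accumulate near the true distribution. To see the danger, suppose that parameters could be tied. Take two chains of $a$ and $b$ binary nodes, and observe only the last node of each. Let a node equal 1 with probability $t$ if it is a root or its parent equals 1, and let it equal 0 otherwise. The observed bits are independent with means $(t^a,t^b)$. These curves are dense in the two-dimensional independence model, so at every sample size one of them outscores that model. We ask whether ordinary networks, with free parameters and many hidden variables, can behave in this way.

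Earlier results do not settle this question. The number of models is finite when the hidden state spaces are unrestricted (Evans, 2016), and also for latent trees (Zhang, 2004). Csiszár and Shields (2000) and Gassiat and van Handel (2013) estimate the order of a Markov chain or a mixture without an upper bound, but there only finitely many models lie below each dimension. For linear Gaussian networks, Ng et al. (2024) and Dong et al. (2025) show that, under a faithfulness assumption, a network of least dimension that fits the data has the true equality constraints in the large-sample limit. The consistency theorem of Khorasani et al. (2026) assumes a bound on the number of hidden variables.

We answer the question for discrete networks of bounded *width*, the standard condition under which exact inference is tractable. Given a bound on the number of states per variable, this class includes polytrees of bounded in-degree and layered networks of any depth with bounded layer size. Let $M(S)$ be the set of observable distributions of $S$. For every distribution $q$ and every width bound, we show that there is an $\varepsilon>0$ such that all structures $S$ within that bound satisfy

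$$\operatorname{dist}(q,M(S))<\varepsilon\ \Longrightarrow\ \text{every polynomial that vanishes on } M(S) \text{ vanishes at } q. \tag{2}$$

Consistency of Eq. 1 over the whole class follows.

In Section 3, we represent a network of bounded width as a read-once formula over a fixed alphabet. In Section 4, we prove an isoperimetric inequality for such formulas. In Section 5, we use it to show that every distribution of the network can be approximated, in the same network, with all but a bounded number of its conditional distributions deterministic. In Section 6, we derive Eq. 2 and consistency. In Section 7, we treat unrestricted width by adding a prior over structures. The case of unrestricted width with no prior remains open. Our results identify the equality constraints of the generating network, not its graph, and they give no explicit sample size.

## 2 Background

Fix a set $\mathbf O$ of discrete observable variables with $K\ge2$ joint states. A *structure* $S$ is a directed acyclic graph on $\mathbf O$ and finitely many hidden variables, together with a finite state space for each hidden variable. Let $\boldsymbol\theta_{ij}$ be the distribution of variable $X_i$ given the $j$th state of its parents. We call it a *column*, and we allow zero entries. Summing out the hidden variables gives a polynomial map $g$ from parameters to distributions on $\mathbf O$, with image $M(S)$. Distances between distributions are measured in the $\ell^1$ norm.

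Let $V(S)\subset\mathbb C^K$ be the common zero set of the polynomials that vanish on $M(S)$. This variety is irreducible, has dimension $d(S)$, and is defined by polynomials with rational coefficients. Two structures have the same equality constraints, including all independence and rank constraints, exactly when their varieties agree.

We call $q\in M(S_0)$ *generic* if every polynomial with rational coefficients that vanishes at $q$ vanishes on $M(S_0)$. There are countably many such polynomials, so $g(\boldsymbol\theta)$ is generic for almost every $\boldsymbol\theta$. For generic $q$ and every $S$,

$$q\in V(S)\ \Longrightarrow\ V(S)=V(S_0)\ \text{ or }\ d(S)>d(S_0), \tag{3}$$

because $V(S)$ then contains $V(S_0)$.

**Lemma 1** *Every $V(S)$ is the common zero set of polynomials of degree at most $K^K$.*

**Proof:** Let $d=d(S)<K$. Choose a point and $d$ free parameters whose columns in the Jacobian are independent there, and freeze the other parameters. The restricted map has a $d$-dimensional image, which is therefore dense in $V(S)$. Its coordinates are affine in each of the $d$ variables, so they have degree at most $d$. By Bézout's inequality, $V(S)$ has degree at most $d^d$. An irreducible variety of degree $\delta$ is the common zero set of polynomials of degree at most $\delta$ (Heintz, 1983). □

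A structure has *width at most* $\omega$ if there is a tree of sets of hidden variables, called *bags*, with three properties. The hidden members of each family (a node and its parents) lie in a common bag. The bags containing any given variable form a subtree. Each bag has at most $\omega$ joint states.

We use the decomposition of Efron and Stein (1981). A function $h$ of independent variables $x_1,\dots,x_k$ is a sum of orthogonal terms $h_J$, where $h_J$ depends only on $x_J$ and has mean zero in each of those variables. We write $h_i$ for $h_{\{i\}}$ and $\|\cdot\|$ for the $L^2$ norm. Two consequences are that $I\mapsto\operatorname{Var}E[h\mid x_I]$ is superadditive on disjoint sets, and that

$$\sum_iE\operatorname{Var}_{x_i}h=\sum_J|J|\,\|h_J\|^2. \tag{4}$$

## 3 Networks as Formulas

A *formula* over a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, is a rooted binary tree. Its leaves carry independent random *inputs* with values in $\Sigma$, and each internal node applies its own function $\Sigma^2\to\Sigma$. The input distributions are arbitrary. We consider only input values of positive probability.

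**Lemma 2** *For a structure of width at most $\omega$, there is a formula over an alphabet of size $2^{\omega K}$ whose nonconstant inputs encode independent draws from the columns $\boldsymbol\theta_{ij}$, and whose output determines a draw from $g(\boldsymbol\theta)$. The tree and its functions do not depend on $\boldsymbol\theta$.*

**Proof:** Draw $\xi_{ij}$ from $\boldsymbol\theta_{ij}$, independently for all $i,j$, as in the response-function representation of Balke and Pearl (1994). Impose the constraints "if the parents of $X_i$ are in state $j$, then $X_i=\xi_{ij}$." By acyclicity they have a unique solution, and this solution has the joint distribution of the network.

Add $\mathbf O$ to every bag. For each constraint, attach a new leaf that copies a bag containing its family. By duplicating bags, make the tree binary. Assign to each node the set of states of its bag that extend to a solution of the constraints below it. Because the bags containing a variable form a subtree, this set is determined by the sets at the two children. At the root it has one element, which includes the state of $\mathbf O$. □

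From now until Section 6, the alphabet is fixed and $w=|\Sigma|^{|\Sigma|}$. All constants may depend on $\Sigma$, but not on the formula or its input distributions.

A *piece* consists of the subtree at a node $u$, possibly with the subtree at one proper descendant $v$ removed. Its *state* is the map $\Sigma\to\Sigma$ that sends the value at $v$ to the value at $u$. This map is constant if nothing is removed. The state is a function of the inputs in the piece and takes at most $w$ values. We write $P$ for its distribution and disregard states of probability zero.

The next lemma is a weighted form of a standard tree partition (cf. Frederickson, 1985).

**Lemma 3** *Let $m$ be a nonnegative superadditive function on sets of inputs of a piece $C$, with total value at most $m_0$, and let $\eta>0$. The inputs can be partitioned into at most $5m_0/\eta+5$ pieces, each having either a single input or $m\le\eta$, whose states determine the state of $C$.*

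**Proof:** Treat the removed node, if any, as a leaf without an input. Working upward, mark a node when the inputs below it that are not below an already marked node have weight greater than $\eta$. This produces at most $m_0/\eta$ marks. Also mark the removed node, and then all lowest common ancestors of marked nodes. There are now at most $2m_0/\eta+2$ marks.

Delete the marked nodes. Each remaining component has at most one marked node directly beneath it, so it is a piece. Its weight is at most $\eta$, because its top node was not marked. These components and the marked inputs form the partition. □

Given such a partition, we identify a set of states of $C$ with the set of *tuples* $x=(x_1,x_2,\dots)$ of states of the smaller pieces that produce it. The coordinates of $x$ are independent.

We also need the fact that a function with few values is far from every sum of many small independent terms. This is in the spirit of Friedgut, Kalai, and Naor (2002).

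**Lemma 4** *For every $v>0$ there is an $\alpha(v)>0$ with the following property. Let $x_1,x_2,\dots$ be independent, and let $U=\sum_iU_i(x_i)$, where $EU_i=0$, $|U_i|\le1$, $\operatorname{Var}U_i\le v/(2w)$, and $\operatorname{Var}U\ge v$. If $h(x)$ takes at most $w$ values, then $E(h-U)^2\ge\alpha(v)$.*

**Proof:** Divide the terms greedily into $w$ groups, each of variance at least $v/(2w)$. Let $x'$ be an independent copy of $x$. For a group of variance $V$, let $Z$ be its sum at $x$ minus its sum at $x'$. Then $Z$ is symmetric, $EZ^2=2V$, and $EZ^4\le12V^2+8V$. By the Paley–Zygmund inequality, $\Pr(Z>\delta)\ge\delta$ for some $\delta=\delta(v)>0$.

Pass from $x'$ to $x$ one group at a time. With probability at least $\delta^w$, the value of $U$ rises by more than $\delta$ at every step. Two of the $w+1$ points visited have the same value of $h$, so $|h-U|>\delta/2$ at one of them. Each point is distributed as $x$. Hence $\delta^w\le4(w+1)\delta^{-2}E(h-U)^2$. □

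## 4 Boundaries of Events

Two distinct states of a piece are *adjacent* if they are produced by input vectors that differ in one coordinate. For a set $L$ of states, let $\partial L$ be the set of states outside $L$ that are adjacent to a member of $L$. If a piece has one input, all its states are adjacent. If a tuple lies in $L$ and one coordinate is changed to an adjacent state, the new tuple lies in $L\cup\partial L$.

For general functions of independent inputs, an event of probability one half can have a negligible boundary, as majority shows (see Talagrand, 1993). We prove that formulas do not allow this.

**Theorem 1** *There is a $\beta>0$ such that every set $L$ of states of every piece satisfies*

$$P(\partial L)\ge\beta P(L)(1-P(L)). \tag{5}$$

*Moreover, $P(\partial L)/P(L)\to\infty$ as $P(L)\to0$, uniformly over all pieces and all nonempty $L$.*

The proof is by induction on the number of inputs, and the main difficulty is the step for rare events. Informally, a rare event is either a union of rarer events, or it requires several conditions at once. In the first case the induction hypothesis improves. In the second case, violating a second condition gives additional boundary. The next lemma handles both cases together.

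**Lemma 5** *For every $T\ge1$ there are $c,\varepsilon_0\in(0,1)$ with the following property. Put $\psi(x)=x(1-x^c)$. Let $0<\beta\le1$ and $0<R\le T\beta$. Let $L$ be a set of states of a piece $C$, with $0<p=P(L)\le\varepsilon_0$. Suppose that every set $F$ of states of every piece with fewer inputs satisfies*

1. $P(\partial F)\ge\beta P(F)(1-P(F))$;
2. $P(\partial F)\ge R\,\psi(P(F))$ *if* $P(F)\le p$;
3. $P(\partial F)\ge(R-c\beta)P(F)$ *if* $P(F)\le p^c$.

*Then $P(\partial L)\ge R\,\psi(p)$.*

**Proof:** Define

$$\Gamma=2wT,\qquad \eta=\frac1{64w^3\Gamma^w},\qquad k=\lceil5/\eta\rceil+5,\qquad s=\frac1{2kw},$$

$$\gamma=\frac{s^{k+1}}{w^2\Gamma^w},\qquad \kappa=\frac{2^{-kw-1}}k,\qquad c=\min\Big\{\frac\kappa4,\frac\gamma{2kw^k}\Big\}.$$

We take $\varepsilon_0$ sufficiently small in terms of these constants, none of which depends on $\beta$. We may assume that $P(\partial L)\le Tp$. In particular, $C$ has more than one input.

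Apply Lemma 3 with $m(I)=p^{-1}\operatorname{Var}E[1_L\mid\text{inputs in }I]$. There are at most $k$ pieces. Since the total weight is $1-p>\eta$, each has fewer inputs than $C$.

The pieces have at most $kw$ states in all. Hence, for one of the values $\lambda=p^{2^{-j}/k}$ with $1\le j\le kw+1$, no state has probability in $(\lambda^2,\lambda)$. Call a state *rare* if its probability is at most $\lambda^2$, and *common* otherwise. We have $\lambda\le p^\kappa$ and $\lambda^k\ge\sqrt p>p$. Thus every tuple in $L$ has a rare coordinate.

*Dividing the tuples into lines.* Fix an index $i$ and values $z$ for all other coordinates, with $z_j$ common for every $j<i$. The *line* $(i,z)$ consists of the tuples $(a,z)$ in which $a$ is a rare state of piece $i$. There are at most $kw^k$ lines. They are disjoint and cover $L$.

For a line $\ell=(i,z)$, let $F_\ell$ be the set of rare $a$ with $(a,z)\in L$. Call the line *bad* if $\partial F_\ell$ contains a common state, and *good* otherwise. For a bad line, $\lambda P(z)\le P(L\cup\partial L)\le(1+T)p$, so the line has probability at most $w(1+T)\lambda p$. For small $\varepsilon_0$, the bad lines together have probability at most $p^{1+2c}$. For a good line, the tuples $(a,z)$ with $a\in\partial F_\ell$ lie in $\partial L\cap\ell$.

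Put $R'=R(1-(p/2)^c)$. Define the *surplus* of a line to be

$$P(\partial L\cap\ell)-R'P(L\cap\ell)$$

if it is good, and $P(\partial L\cap\ell)$ if it is bad. It suffices to show that the total surplus is nonnegative, since then, for small $\varepsilon_0$,

$$P(\partial L)\ge R\big(1-(p/2)^c\big)(1-p^{2c})\,p\ge R\,\psi(p).$$

Call a good line *heavy* if $P(F_\ell)>p/2$. By hypothesis 2, only heavy lines can have negative surplus, so we may assume that one exists. Let $\ell=(i,z)$ be a heavy line for which $u=P(L\cap\ell)$ is largest. Every $F_{\ell'}$ has probability at most $w\lambda^2\le p^c$, so by hypothesis 3 every heavy line has surplus at least $-c\beta u$. By the choice of $c$, it now suffices to find one line with surplus at least $\gamma\beta u/2$.

*Finding additional boundary.* Let $a_0$ be the most probable state in $F_\ell$. Choose $t\in[\Gamma^{-w}P(a_0),P(a_0)]$ so that no state of piece $i$ has probability in $[t/\Gamma,t)$. Then

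$$t\ge\frac p{2w\Gamma^w},\qquad tP(z)\ge\frac u{w\Gamma^w}.$$

Let $A$ be the set of rare states of piece $i$ with probability at least $t$. Let $B$ be the set of all values $z'$ of the other coordinates such that $(a,z')\in L$ for some $a\in A$. Note that $z\in B$.

Piece $i$ has more than one input, because otherwise $\ell$ would be bad. Its weight is therefore at most $\eta$, and every $a\in A$ satisfies

$$tP(L\mid x_i=a)^2\le(\eta+p)p\le2\eta p.$$

Thus $P(L\mid x_i=a)\le1/(4w)$, and $P(B)\le1/4$. The probability that some coordinate takes a state of probability below $s$ is at most $1/2$. So there is a $z^*\notin B$ whose coordinates all have probability at least $s$. These coordinates are common.

Change $z$ into $z^*$ one coordinate at a time. Let $z'$ be the last value before the first exit from $B$, and let $j$ be the coordinate changed next. Then $P(z')\ge s^kP(z)$, and the coordinates of $z'$ before $i$ are common. Write $z'[b]$ for $z'$ with coordinate $j$ replaced by $b$.

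The set $G=\{b:z'[b]\in B\}$ contains $z'_j$ and omits $z^*_j$. By hypothesis 1, some $b\in\partial G$ has $P(b)\ge\beta sP(z'_j)/w$. Since $b$ is adjacent to a member of $G$ but is not in $G$, there is an $a\in A$ such that $y=(a,z'[b])$ lies in $\partial L$. Moreover,

$$P(y)\ge\frac{\beta s}wP(a)P(z')\ge\gamma\beta u. \tag{6}$$

Let $\ell'$ be the line containing $y$. The first rare coordinate of $y$ is either $i$ or $j$.

If it is $i$, then $F_{\ell'}$ is disjoint from $A$, so its states have probability below $t/\Gamma$. Hence $R'P(L\cap\ell')\le T(w/\Gamma)P(y)=P(y)/2$.

If it is $j$, then $j<i$ and $z'_j$ is common. Hence $P(\ell')\le w\lambda P(a)P(z')$. By Eq. 6 and $R'\le T\beta$, we get $R'P(\ell')\le(Tw^2\lambda/s)P(y)\le P(y)/2$ for small $\varepsilon_0$.

In both cases the surplus of $\ell'$ is at least $P(y)/2\ge\gamma\beta u/2$. □

**Proof of Theorem 1:** Take $c$ and $\varepsilon_0$ from Lemma 5 with $T=2$. Choose $\varepsilon\le\min\{\varepsilon_0,1/4\}$ so that $(1+c/2)(1-\varepsilon^c)\ge1+c/4$. This implies $\varepsilon^c\le c/2$. We take $\beta$ sufficiently small in terms of $c$ and $\varepsilon$. Writing $p=P(L)$, we prove Eq. 5 together with

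$$P(\partial L)\ge\beta(1+c/2)\psi(p)\qquad\text{for }p\le\varepsilon, \tag{7}$$

by induction on the number of inputs. Both are clear for one input, and for $p\in\{0,1\}$.

First, suppose $p\le\varepsilon$. Apply Lemma 5 with $R=\beta(1+c/2)$. Hypotheses 1 and 2 hold by induction, and hypothesis 3 follows from hypothesis 1 because $p^c\le c/2$. This gives Eq. 7, which implies Eq. 5.

Second, suppose $p\ge1-\varepsilon$. Let $H$ be the complement of $L\cup\partial L$, so that $\partial H\subset\partial L$. If $P(\partial L)<\beta(1-p)$, then the first case, applied to $H$, gives

$$P(\partial L)\ge\beta(1+c/4)(1-\beta)(1-p).$$

This is a contradiction for $\beta\le c/8$.

Third, suppose $\varepsilon<p<1-\varepsilon$, and let $h=1_L$. Apply Lemma 3 with $m(I)=\operatorname{Var}E[h\mid\text{inputs in }I]$ and $\eta=\varepsilon/(8w)$. If a single input $\xi$ has weight above $\eta$, then

$$P(\partial L)\ge\max_aP(L\mid\xi=a)-p\ge\operatorname{Var}E[h\mid\xi]>\eta\ge\beta,$$

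and we are done. Otherwise all pieces have weight at most $\eta$, and so have fewer inputs. Their number $k$ is bounded in terms of $\varepsilon$. Since $\operatorname{Var}h\ge\varepsilon/2$, Lemma 4 with $U_i=h_i$ gives

$$\sum_{|J|\ge2}\|h_J\|^2\ge\alpha':=\min\{\varepsilon/4,\alpha(\varepsilon/4)\}.$$

For a tuple $x$ and an index $i$, let $F$ be the set of states that give a tuple in $L$ when substituted for $x_i$. Put

$$f_i(x)=\frac{\beta P(F)(1-P(F))}{P(\partial F)}\quad\text{if }x_i\in\partial F,$$

and $f_i(x)=0$ otherwise. Then $f_i$ vanishes outside $\partial L$, and $f_i\le1$ by induction. Also $Ef_i=\beta E\operatorname{Var}_{x_i}h$. Since $f_i(x)\le\beta/P(x_i)$, we have $Ef_if_j\le w^2\beta^2$ for $i\ne j$. By Eq. 4,

$$P(\partial L)\ge E\Big[1-\prod_i(1-f_i)\Big]\ge\sum_iEf_i-\sum_{i<j}Ef_if_j\ge\beta\big(p(1-p)+\alpha'\big)-k^2w^2\beta^2.$$

This proves Eq. 5 for $\beta\le\alpha'/(kw)^2$, and completes the induction.

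For the last assertion, keep this $\beta$ and let

$$R^*=\lim_{\varepsilon\to0}\ \inf\{P(\partial L)/P(L):0<P(L)\le\varepsilon\},$$

where the infimum is over all pieces. Suppose $R^*$ is finite. Take new constants $c,\varepsilon_0$ from Lemma 5 with $T=R^*/\beta+1$, and put $R=R^*+c\beta/2$. Choose $\varepsilon\le\varepsilon_0$ so that $P(\partial F)\ge(R-c\beta)P(F)$ whenever $P(F)\le\varepsilon^c$. Lemma 5 and induction on the number of inputs give $P(\partial L)\ge R\,\psi(p)$ for all $p\le\varepsilon$. Hence $R^*\ge R$, a contradiction. □

## 5 Approximation With Few Random Inputs

A *$k$-law* of a piece is a distribution of its state obtained by giving the inputs new independent distributions, within their original supports, of which all but at most $k$ are point masses.

**Theorem 2** *For every alphabet $\Sigma$ and every $\varepsilon>0$, there is a $k$ such that the distribution of every piece, and in particular the output distribution of every formula, is within $\varepsilon$ of one of its $k$-laws.*

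The bound on the alphabet is needed. Suppose the output reports whether the sum of $m$ fair bits is below $m/2-\sqrt m$, above $m/2+\sqrt m$, or in between. Each outcome has probability bounded away from zero, but no $k$-law with $k<2\sqrt m$ produces both extremes.

Nor can the approximation be made exact. Let the output consist of the bits $\xi_1$ and $\xi_m$, the sign $(-1)^{\sum_i\xi_i\xi_{i+1}}$, and an indicator that all $m$ bits agree. This needs only a fixed alphabet. Let $A_{ab}$ be the expectation of the sign on the event $\xi_1=a$, $\xi_m=b$. Multiplying $2\times2$ transfer matrices gives

$$\det A=(-2)^{m-1}\Pr(\text{all }0)\Pr(\text{all }1).$$

Each $m$ yields a different constraint, and both sides vanish on every $k$-law with $k<m$.

To prove Theorem 2 we use a stronger notion of approximation, which behaves well under products. A *$k$-scheme* for a piece is a random $k$-law $\mu$, taking finitely many values, with $E\mu=P$. Write $\mu(h)$ for the mean of $h$ under $\mu$. The *defect* of the scheme is the least $\rho\ge0$ such that

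$$E\,\mu(h)^2\le\rho\|h\|^2\qquad\text{whenever }Eh=0.$$

Always $\rho\le1$. Let $r_k$ be the supremum, over all pieces, of the infimum of the defects of their $k$-schemes. The sequence $r_k$ is nonincreasing. We show that its limit is zero.

**Lemma 6** $r_1<1$.

**Proof:** For each adjacent pair $\{a,b\}$, give weight $2\min\{P(a),P(b)\}/w$ to the 1-law that is uniform on that pair. Supply the remaining probability by point masses.

Write a nonconstant function $h$ as a constant plus a positive combination of the indicators of its upper level sets. By the triangle inequality, one level set $A$, with coefficient $\delta$, satisfies $\delta^2v\ge\operatorname{Var}(h)/w^2$, where $v=P(A)(1-P(A))$. Call a state *large* if its probability is at least $\beta v/(4w)$. The other states have total probability at most $\beta v/4$.

Let $L$ be the set of large states in $A$. Then $P(L)\ge P(A)/2$, so Eq. 5 gives $P(\partial L)\ge\beta v/2$. Hence $\partial L$ contains a large state, which must lie outside $A$. The corresponding adjacent pair contributes at least $\beta v\delta^2/(8w^2)$ to $E\operatorname{Var}_\mu h$. Since $\operatorname{Var}h=\operatorname{Var}\mu(h)+E\operatorname{Var}_\mu h$, the defect is at most $1-\beta/(8w^4)$. □

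Next we use the second part of Theorem 1 to remove the defect on improbable states.

**Lemma 7** *For every $\sigma>0$ there is a $\lambda>0$ such that any $k$-scheme with $k\ge1$ and defect $\rho$ can be replaced by a $k$-scheme $\mu'$ satisfying*

$$E\,\mu'(h)^2\le\rho\|h^\circ\|^2+\sigma\|h\|^2\qquad\text{whenever }Eh=0.$$

*Here $h^\circ$ equals $h$ on states of probability at least $\lambda$, and zero elsewhere.*

**Proof:** Fix a small $\tau>0$. By Theorem 1, there is a $\lambda_0<1$ such that every state $b$ with $P(b)\le\lambda_0$ has an adjacent state $b^+$ with $P(b^+)\ge wP(b)/\tau^2$. Put $\lambda=\lambda_0(\tau^2/w)^w$. Choose $\lambda'\in[\lambda,\lambda_0]$ so that no state has probability in $(\lambda'\tau^2/w,\lambda')$. Call the states below this interval *rare* and the others *common*.

Let $\mu$ be the given scheme. Discard the laws that give probability above $\tau$ to some rare state. By Markov's inequality, their total weight is at most $\tau\lambda'$. Multiply the remaining weights by $1-\tau$. These retained laws supply at most $(1-\tau)P(a)$ to every state $a$, and at least $(1-2\tau)P(a)$ to every common state.

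Process the rare states in increasing order of probability. If $b$ still lacks mass $e_b$, add the 1-law that puts $\tau$ on $b$ and $1-\tau$ on $b^+$, with weight $e_b/\tau$. The laws added with $b^+=a$ have total weight at most $\tau P(a)$, so no state is oversupplied. Complete the common states by point masses. This defines $\mu'$.

Split $h=h'+h''$ into its parts on common and rare states. For a rare state $b$, we have $\mu'(b)\le\tau$ except on laws of total weight at most $\tau P(b)$. Thus $E\mu'(b)^2\le2\tau P(b)$, and

$$E\,\mu'(h'')^2\le2w\tau\|h\|^2.$$

The added laws supply at most $2\tau P(a)$ to each common state, and $(Eh')^2=(Eh'')^2\le\tau\|h\|^2$. Therefore

$$E\,\mu'(h')^2\le E\,\mu(h')^2+2\tau\|h\|^2\le\rho\|h^\circ\|^2+3\tau\|h\|^2.$$

The triangle inequality gives the result for small $\tau$. □

**Proof of Theorem 2:** Let $r=\lim r_k$, so $r<1$ by Lemma 6. Fix $\sigma>0$ with $\rho:=r+2\sigma<1$, and choose $k\ge1$ with $r_k<r+\sigma$. Take $\lambda$ from Lemma 7, and put $\eta=\min\{\lambda/4,1/(4w)\}$.

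Given a piece $C$, apply Lemma 3 with

$$m(I)=\sum_e\operatorname{Var}E[e\mid\text{inputs in }I],$$

where $e$ ranges over an orthonormal basis of the mean-zero functions of the state of $C$. The total weight is at most $w$. For each resulting piece with one input, use its own distribution as a scheme of defect zero. For each other piece, apply Lemma 7 to a $k$-scheme of defect at most $r+\sigma$. All these schemes have defect at most $\rho$. Running them independently gives a $k'$-scheme $\mu$ for $C$, where $k'$ does not depend on $C$.

Let $h$ be a function of the state of $C$ with mean zero and norm one, and decompose it over the pieces. The random variables $\mu(h_J)$ are orthogonal. Also $E\mu(h_J)^2\le\rho^{|J|}\|h_J\|^2$, because operator norms multiply under tensor products. This is the tensorization of maximal correlation (Witsenhausen, 1975). Put $Q=\sum_i\|h_i^\circ\|^2$, summing over the pieces with more than one input. Lemma 7 gives

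$$E\,\mu(h)^2\le\rho Q+\sigma+\rho^2(1-Q). \tag{8}$$

We claim that $Q\le1-\alpha$, where $\alpha=\min\{1/4,\alpha(1/2)\}$. Over the same pieces, let $U_i=h_i^\circ-Eh_i^\circ$ and $U=\sum_iU_i$. Since $\|h_i\|^2\le\eta$, we have $|h_i^\circ|\le\sqrt{\eta/\lambda}\le1/2$. Thus $|U_i|\le1$ and $\operatorname{Var}U_i\le1/(4w)$. Moreover, $E(hU)=Q$ and $Q^2\le EU^2\le Q$. If $Q>3/4$, then $\operatorname{Var}U\ge1/2$, and Lemma 4 gives $\alpha(1/2)\le E(h-U)^2\le1-Q$. This proves the claim.

The right side of Eq. 8 increases with $Q$, so

$$r\le r_{k'}\le(1-\alpha)\rho+\alpha\rho^2+\sigma.$$

The constant $\alpha$ does not depend on $\sigma$. Letting $\sigma\to0$ gives $\alpha r(1-r)\le0$, and hence $r=0$.

Finally, a scheme of defect $\rho$ satisfies $E\|\mu-P\|_1\le\sum_a\sqrt{\rho P(a)}\le\sqrt{\rho w}$. At least one of its laws is within this distance of $P$. □

## 6 Asymptotics With Bounded Width

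We now return to networks. A *$k$-face* of $S$ is a subset of $M(S)$ obtained by fixing all but at most $k$ columns at point masses and letting the other columns vary. By Lemma 2 and Theorem 2, for every $\varepsilon>0$ there is a $k=k(\varepsilon,\omega,K)$ such that, if $S$ has width at most $\omega$, every point of $M(S)$ is within $\varepsilon$ of a $k$-face of $S$.

A $k$-face is determined by a function from a product of at most $k$ sets, each of size at most $\omega K$, to the $K$ observable states. So for each $k$, only finitely many sets occur as $k$-faces of structures of width at most $\omega$, however large the structures are.

**Theorem 3** *For every distribution $q$ on $\mathbf O$ and every $\omega$, there is an $\varepsilon>0$ such that every structure $S$ of width at most $\omega$ with $\operatorname{dist}(q,M(S))<\varepsilon$ satisfies $q\in V(S)$.*

**Proof:** Suppose instead that structures $S_n$ of width at most $\omega$ satisfy $\operatorname{dist}(q,M(S_n))\to0$ and $q\notin V(S_n)$. For each $j$, choose a $k(1/j,\omega,K)$-face $Y_{n,j}$ of $S_n$ within distance $1/j+\operatorname{dist}(q,M(S_n))$ of $q$. For fixed $j$ there are finitely many possibilities. After passing to a diagonal subsequence, we may therefore assume that $Y_{n,j}=Y_j$ for all $n\ge j$. Then $\operatorname{dist}(q,Y_j)\le1/j$.

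Let $I_j$ be the vector space of polynomials of degree at most $K^K$ that vanish on $Y_1\cup\dots\cup Y_j$. These finite-dimensional spaces decrease, so they are constant from some $j_0$ onward. Every member of $I_{j_0}$ vanishes on all the $Y_j$, and hence at $q$ by continuity.

For $n\ge j_0$, the model $M(S_n)$ contains $Y_1,\dots,Y_{j_0}$. Every polynomial of degree at most $K^K$ that vanishes on $M(S_n)$ therefore lies in $I_{j_0}$. By Lemma 1, $q\in V(S_n)$, a contradiction. □

In particular, the closure of the union of all models of width at most $\omega$ and dimension at most $d$ lies in a countable union of varieties of dimension at most $d$. The accumulation seen with tied parameters in Section 1 cannot occur.

**Theorem 4** *Let the cases be drawn independently from $q\in M(S_0)$, and fix $\omega$. Almost surely, for all sufficiently large $N$, every structure $S$ of width at most $\omega$ with $\mathrm{BIC}(S)\ge\mathrm{BIC}(S_0)$ satisfies $q\in V(S)$. If $q$ is generic, then almost surely*

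$$\sup_{\substack{S\text{ of width at most }\omega\\ V(S)\ne V(S_0)}}\mathrm{BIC}(S)\ \le\ \mathrm{BIC}(S_0)-\Big(\frac12-o(1)\Big)\log N.$$

**Proof:** Let $\hat q$ be the empirical distribution. Up to a term that is the same for all structures,

$$\mathrm{BIC}(S)=-N\min_{q'\in M(S)}\mathrm{KL}(\hat q\,\|\,q')-\frac{d(S)}2\log N. \tag{9}$$

By the law of the iterated logarithm, $N\,\mathrm{KL}(\hat q\|q)=O(\log\log N)$ almost surely. Thus the score of $S_0$ is at least $-\frac12d(S_0)\log N-O(\log\log N)$.

Take $\varepsilon$ from Theorem 3. Eventually $\|\hat q-q\|_1<\varepsilon/2$. By Pinsker's inequality, all structures in the class with $q\notin V(S)$ then have score at most $-N\varepsilon^2/8$. This proves the first assertion.

If $q$ is generic, then by Eq. 3 every remaining structure with $V(S)\ne V(S_0)$ has $d(S)\ge d(S_0)+1$. Its score is at most $-\frac12(d(S_0)+1)\log N$. □

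Thus, if $S_0$ has width at most $\omega$ and $q$ is generic, any search that comes within a constant of the supremum of the score over this class eventually returns only structures with exactly the equality constraints of $S_0$.

## 7 Asymptotics With Unrestricted Width

Lemma 1 does not use the width. We close by showing that it suffices for consistency over all structures when the score includes a prior. The use of a summable penalty goes back to Barron and Cover (1991). Here the prior may decay arbitrarily slowly, provided that it is summable.

**Theorem 5** *Let $\pi$ be a positive probability distribution on the countable set of all structures over $\mathbf O$. For every $S_0$ and almost every value of its parameters, if the cases are drawn independently from the resulting distribution, then*

$$\sup_{S:\,V(S)\ne V(S_0)}\big[\mathrm{BIC}(S)+\log\pi(S)\big]-\big[\mathrm{BIC}(S_0)+\log\pi(S_0)\big]\to-\infty$$

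*in probability.*

**Proof:** Let $q=g(\boldsymbol\theta)$ be generic. Write $\delta_S=\operatorname{dist}(q,M(S))$ and $e_S=d(S_0)-d(S)$. The expectation of $N\,\mathrm{KL}(\hat q\|q)$ is less than $K$, so this quantity is at most $A$ with probability at least $1-K/A$. On that event, Eq. 9 and Pinsker's inequality give

$$\mathrm{BIC}(S)-\mathrm{BIC}(S_0)\le2A-\frac{N\delta_S^2}4+\frac{e_S}2\log N.$$

It therefore suffices to show that, for almost every $\boldsymbol\theta$, the terms

$$\pi(S)\,N^{e_S/2}\exp(-N\delta_S^2/4) \tag{10}$$

tend to zero uniformly over structures with $V(S)\ne V(S_0)$.

If $e_S<0$, the term is at most $N^{-1/2}$. If $e_S\ge0$, then $\delta_S>0$ by Eq. 3. The term then tends to zero, and for all $N$ it is at most $C\pi(S)\delta_S^{-e_S}$, where $C$ depends only on $K$. It remains to show that, for almost every $\boldsymbol\theta$ and each rational $a>0$, only finitely many of these structures satisfy $\pi(S)\delta_S^{-e_S}>a$. This is clear for $e_S=0$, so assume $e_S>0$.

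We use the following covering bound (Yomdin and Comte, 2004, Chapter 5). If a real algebraic subset of $\mathbb R^K$ has dimension at most $d$ and is defined in degree at most $\delta$, then for $0<t\le1$ its part in the unit ball can be covered by $C(K,\delta)t^{-d}$ balls of radius $t$. By Lemma 1, this bound applies to every $M(S)$ with one constant.

Let $W$ be a small neighborhood of a parameter value of $S_0$ at which the Jacobian has rank $d(S_0)$. By the constant rank theorem, the preimage in $W$ of a ball of radius $2t$ has volume $O(t^{d(S_0)})$. Hence the set of $\boldsymbol\theta\in W$ with $\delta_S<t$ has volume $O(t^{e_S})$, uniformly in $S$ and $t>0$. Taking $t=(\pi(S)/a)^{1/e_S}$ gives volume $O(\pi(S)/a)$. These volumes are summable, so the Borel–Cantelli lemma applies. Countably many such neighborhoods cover almost all of the parameter space. □
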